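# A Two-Inequality Convergence Proof for L₁ Regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The IRLS-LARS algorithm of Lee, Lee, Abbeel and Ng fits $L_1$ regularized logistic regression by alternating a constrained least squares problem with a line search. Their main theorem states that it converges to a global optimum. In this paper, we derive the theorem from two inequalities. If the optimality gap, suitably scaled, is $s$, then the search direction descends with slope at least $s^2/2$ on the same scale, and the line search accepts a step of order $s^2$. Each iteration therefore reduces the gap by at least a fixed multiple of $s^4$. The proof uses only convexity and an upper bound on the second derivative. It allows singular Hessians and covers both backtracking and exact line search.

## Introduction

Logistic regression with an $L_1$ constraint is a standard way to learn a sparse classifier. It is often used when there are more features than training examples. The Hessian of the objective is then singular, and neither the optimum nor the Newton direction need be unique. A convergence proof for a Newton-type method has to allow for this.

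Lee, Lee, Abbeel and Ng (2006) introduced IRLS-LARS and proved that it converges. They compare the quadratic approximations at nearby points and bound a cubic remainder. This gives each non-optimal point a neighborhood on which the algorithm makes a definite amount of progress. A finite subcover then makes the progress uniform.

Bertsekas (1999) gave a textbook treatment of feasible direction methods. Their limit points are stationary, provided that the directions are shown to be *gradient related*. Malitsky and Ochs (2019) proved stationarity of limit points for a general scheme that minimizes convex models over a compact set. Their models include quadratics with singular Hessians.

Lee, Sun and Saunders (2014) analyzed proximal Newton methods with uniformly positive definite models, and Lee and Wright (2019) gave global rates for inexactly solved subproblems. Karimireddy, Stich and Jaggi (2018) gave a short proof of linear convergence for objectives, including the logistic loss, whose Hessians agree up to a constant factor. In the constrained case their algorithm rescales the quadratic term, so it differs from IRLS-LARS.

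In this paper, we prove the convergence theorem by following one number through one iteration. This number measures the optimality gap, selects the one feasible point with which we compare the least squares solution, and determines a step size that the line search must accept.

The ingredients are classical. The step size estimate is of the kind used by Frank and Wolfe (1956) and Armijo (1966). Testing a model on the segment toward an optimum is a standard device (see, e.g., Nesterov & Polyak 2006; Karimireddy, Stich, & Jaggi 2018). The closest earlier work we know is that of Dunn (1980), Hughes (1981) and Hughes and Dunn (1984), who treated singular quadratic models with Goldstein's step size rule.[^1] Our contribution is the economy of the argument.

[^1]: We recall that a worst-case $O(k^{-1/3})$ rate, which our proof also gives, is due to Hughes, and we do not claim it as new. We describe these three works from memory and have not compared their proofs with ours line by line.

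## L₁ Regularized Logistic Regression

The data are feature vectors $\mathbf{x}^{(1)},\dots,\mathbf{x}^{(M)}\in\mathbb{R}^N$, which form the columns of a matrix $\mathbf{X}$, and labels $y^{(i)}\in\{0,1\}$. For a given $C\ge 0$, the problem is to minimize the negative log-likelihood

$$f(\theta)=\sum_{i=1}^M\Big[\log\big(1+e^{\theta^\top\mathbf{x}^{(i)}}\big)-y^{(i)}\theta^\top\mathbf{x}^{(i)}\Big]\quad\text{over}\quad K=\{\theta:\|\theta\|_1\le C\}.\tag{1}$$

We assume nothing about $\mathbf{X}$. Since $K$ is compact, an optimum exists. We fix one, $\theta^*$, and write $f^*=f(\theta^*)$.

Let $p_i=1/(1+e^{-\theta^\top\mathbf{x}^{(i)}})$, and let $\mathbf{\Lambda}$ be diagonal with $\Lambda_{ii}=p_i(1-p_i)>0$. The gradient and Hessian of $f$ are

$$\mathbf{g}(\theta)=\mathbf{X}(\mathbf{p}-\mathbf{y}),\qquad \mathbf{H}(\theta)=\mathbf{X}\mathbf{\Lambda}\mathbf{X}^\top\succeq0.$$

In particular, $f$ is convex.

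## The Learning Algorithm

We first recall the two parts of an iteration, and then prove the theorem.

### Preliminaries

**The least squares problem.** At the current point $\theta$, put $z_i=\theta^\top\mathbf{x}^{(i)}+(y^{(i)}-p_i)/\Lambda_{ii}$.[^2] The algorithm uses LARS (Efron et al. 2004) to solve

$$\min_{\gamma\in K}\ \tfrac12\big\|\mathbf{\Lambda}^{1/2}(\mathbf{X}^\top\gamma-\mathbf{z})\big\|_2^2.\tag{2}$$

Since $\mathbf{\Lambda}(\mathbf{X}^\top\theta-\mathbf{z})=\mathbf{p}-\mathbf{y}$, expanding the square shows that this objective is a constant plus $q(\gamma-\theta)$, where

$$q(v)=\mathbf{g}(\theta)^\top v+\tfrac12v^\top\mathbf{H}(\theta)v.$$

[^2]: Equation (8) of Lee et al. (2006) is this formula with the labels coded as $\pm1$.

**The line search.** Fix $\alpha,\rho\in(0,1)$. Given a direction $d$, backtracking (Armijo 1966; Boyd & Vandenberghe 2004) returns the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that

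$$f(\theta+td)-f(\theta)\le\alpha t\,\mathbf{g}(\theta)^\top d.\tag{3}$$

We call this step size $\tau$. To avoid assuming termination, we set $\tau=0$ if no trial passes. (We will see that this never happens.)

### The algorithm

> **Algorithm 1** IRLS-LARS
>
> Start from any $\theta^{(0)}\in K$, for example $0$. For $k=0,1,2,\dots$, with $\theta=\theta^{(k)}$:
>
> 1. Let $\gamma^{(k)}$ be any solution of (2), and put $d=\gamma^{(k)}-\theta$.
> 2. Take $t_k=\tau$, or any $t_k\in[0,1]$ with $f(\theta+t_kd)\le f(\theta+\tau d)$.
> 3. Put $\theta^{(k+1)}=\theta+t_kd$.

The freedom in step 2 includes exact line search. All iterates are feasible because $K$ is convex.

### Convergence and optimality guarantees

The following is Theorem 1 of Lee et al. (2006), with the notion of convergence from their proof written out.

**Theorem 1.** *IRLS-LARS converges to a global optimum of problem (1). That is, $f(\theta^{(k)})\to f^*$, and for every $\delta>0$ only finitely many iterates lie at distance $\delta$ or more from the set of global optima.*

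*Proof.* Continuous functions are bounded on compact sets, so there is a $B>0$ with

$$f(\phi)-f^*\le B\quad\text{and}\quad v^\top\mathbf{H}(\phi)v\le B\qquad\text{for all }\phi\in K,\ v\in K-K.$$

Define the scaled gap $s_k=(f(\theta^{(k)})-f^*)/B\in[0,1]$.

**Fact A.** *In every iteration, $s_{k+1}\le s_k-c\,s_k^4$, where $c=\alpha(1-\alpha)\rho/2$.*

*Proof of Fact A.* Write $\theta=\theta^{(k)}$, $\mathbf{g}=\mathbf{g}(\theta)$ and $s=s_k$. Convexity gives $\mathbf{g}^\top(\theta^*-\theta)\le f^*-f(\theta)=-Bs$. Therefore

$$\mathbf{g}^\top d\ \le\ q(d)\ \le\ q\big(s(\theta^*-\theta)\big)\ \le\ -Bs^2+\tfrac12Bs^2\ =\ -\tfrac12Bs^2.\tag{4}$$

The first step holds because $\mathbf{H}\succeq0$. The second holds because $\theta+d$ solves (2) and $\theta+s(\theta^*-\theta)$ is feasible.

If $0\le t\le(1-\alpha)s^2$, then (4) gives $\tfrac12Bt\le-(1-\alpha)\mathbf{g}^\top d$. By Taylor's theorem,

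$$f(\theta+td)-f(\theta)\ \le\ t\big(\mathbf{g}^\top d+\tfrac12Bt\big)\ \le\ \alpha t\,\mathbf{g}^\top d.\tag{5}$$

So every such $t$ passes the test (3). The trials start at $1$ and shrink by the factor $\rho$, so $\tau\ge\rho(1-\alpha)s^2$. With (3) and (4), this gives $f(\theta^{(k+1)})-f(\theta)\le\alpha\tau\,\mathbf{g}^\top d\le-cBs^4$. □

Summing Fact A gives $c\sum_ks_k^4\le s_0$, so $s_k\to0$. The feasible points at distance at least $\delta$ from the optima form a compact set, on which $f-f^*$ is bounded away from zero. Hence only finitely many iterates lie in it. □

The proof applies verbatim to any convex, twice continuously differentiable $f$ on a compact convex set, when $d$ minimizes $q$ over feasible displacements. It thus contains the generalization in footnote 2 of Lee et al. (2006), with one derivative fewer.

It also gives a rate. While $s_{k+1}>0$, Fact A implies $s_{k+1}^{-3}\ge s_k^{-3}(1-cs_k^3)^{-3}\ge s_k^{-3}+3c$. Hence $f(\theta^{(k)})-f^*\le B(3ck)^{-1/3}$ for $k\ge1$.

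## Discussion

### Comparison with earlier proofs

Table 1 lists what other arguments use that the proof above does without.

| Argument | What it uses |
|---|---|
| Lee et al. (2006) | Perturbation of the model and its minimum value, a third derivative bound, and a finite subcover |
| Bertsekas (1999) | A subsequence analysis of the line search, and a separate check that the directions are gradient related |
| Malitsky & Ochs (2019) | Model improvement as an intermediate measure of stationarity, and an analysis of limit points |
| Lee, Sun & Saunders (2014) | A bound $\mathbf{H}\succeq m\mathbf{I}$ with $m>0$, two propositions on the direction, and a lemma on the step size |
| Karimireddy, Stich & Jaggi (2018) | Upper and lower comparisons between Hessians and, with constraints, a lemma on rescaling the model |

Table 1: Ingredients of earlier proofs. Several of these works treat more general problems or obtain faster rates.

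The saving comes from inequality (4). One usually shows that some intermediate quantity tends to zero, such as the length of $d$ or the decrease in the model. One must then show that this forces optimality in the limit. Inequality (4) bounds the slope by the gap itself, so we never pass to a limit in the least squares problem or in the line search.

The original proof also evaluates $f$ at one favorable step size and takes the line search to do at least as well. That is immediate for exact line search, but backtracking needs a further argument. Inequality (5) covers both.

### Ties between optima

This subsection goes beyond what the original proof establishes, and Theorem 1 does not depend on it. If the optimum is unique, Theorem 1 says that the iterates converge to it. If there are several optima, one can ask whether the iterates settle on one of them.

With an arbitrary solver for (2), they need not. Take $C=1$, $\alpha\le1/2$ and three copies of $\mathbf{x}=(1,1)$ with labels $1,1,0$. Then $f(\theta)=F(\theta_1+\theta_2)$, where $F(u)=3\log(1+e^u)-2u$. Since $F'$ is increasing and concave on $[0,\infty)$, the Newton iterates $u_k$ from $0$ increase to $\log2$, and each full step passes (3). Both $(u_{k+1},0)$ and $(0,u_{k+1})$ solve (2). A solver that alternates between them produces two limit points.

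LARS does not behave this way. Call $\mathbf{X}^\top\gamma$ the *fit* of $\gamma$. Call $\gamma$ *minimal* if it minimizes $(\|\gamma\|_1,\|\gamma\|_2)$ lexicographically among vectors with the same fit. Problem (2) always has a minimal solution, since its objective depends only on the fit. LARS returns this solution under its usual assumption of linearly independent active features.[^3]

[^3]: LARS follows the continuous path $\gamma(\lambda)$ of solutions with penalty $\lambda\|\gamma\|_1$, and stops when $\|\gamma\|_1=C$ or $\lambda=0$. For $\lambda>0$, the optimality conditions say that $w=\mathbf{X}\mathbf{\Lambda}(\mathbf{z}-\mathbf{X}^\top\gamma(\lambda))/\lambda$ has $\|w\|_\infty\le1$ and agrees with the sign of $\gamma(\lambda)$ on its support. The assumption is that the features with $|w_j|=1$ are linearly independent along the path (see Tibshirani 2013, Section 3). Take $w$ at the final $\lambda$, or at a sufficiently small $\lambda>0$ if the final value is $0$. If $\gamma'$ has the same fit as the output $\gamma$, then $\|\gamma'\|_1\ge w^\top\gamma'=w^\top\gamma=\|\gamma\|_1$. Equality confines $\gamma'$ to those features, and so forces $\gamma'=\gamma$.

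**Proposition 2.** *If every $\gamma^{(k)}$ is minimal, then $\theta^{(k)}$ converges to a single global optimum.*

*Proof.* All optima have the same fit, because $f$ is a strictly convex function of the fit. Suppose that $\theta$ is optimal, $\theta+d\in K$ and $q(d)\le0$. Optimality gives $\mathbf{g}^\top d\ge0$, so $d^\top\mathbf{H}d=0$, and therefore $\mathbf{X}^\top d=0$.[^4] The inequality $q(d)\le0$ holds in every iteration, and persists along subsequences on which $(\theta^{(k)},\gamma^{(k)})$ converges. By Theorem 1, every limit point of $\gamma^{(k)}$ thus has the optimal fit.

[^4]: In particular, $t=1$ passes (3) at an optimal iterate. At any other iterate, (5) gives $\tau>0$. So backtracking always terminates, whether or not $\gamma^{(k)}$ is minimal.

Let $a$ and $b$ be two such limit points, named so that $(\|b\|_1,\|b\|_2)\le(\|a\|_1,\|a\|_2)$ lexicographically. For $\gamma=\gamma^{(k)}$ close enough to $a$, checking each coordinate gives $\|\gamma-a/2\|_1=\|\gamma\|_1-\|a\|_1/2$. The vector $\gamma'=\gamma+(b-a)/2$ has the same fit as $\gamma$, and

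$$\|\gamma'\|_1\le\|\gamma\|_1+\tfrac12\big(\|b\|_1-\|a\|_1\big).$$

Minimality of $\gamma$ forces $\|b\|_1=\|a\|_1$ and $\|\gamma\|_2\le\|\gamma'\|_2$. Letting $\gamma\to a$ gives $\|b\|_2\le\|a\|_2\le\|(a+b)/2\|_2$, so $a=b$ by the parallelogram law. Hence $\gamma^{(k)}\to a$.

If $\sum_kt_k<\infty$, the steps have finite total length and $\theta^{(k)}$ converges. Otherwise, for any $\epsilon>0$ and all large $k$,

$$\|\theta^{(k+1)}-a\|_2-\epsilon\le(1-t_k)\big(\|\theta^{(k)}-a\|_2-\epsilon\big).$$

Every tail product of the factors $1-t_k$ is zero, so $\theta^{(k)}\to a$. In both cases the limit is optimal by Theorem 1. □

## Conclusions

We proved that IRLS-LARS converges using one bound on the slope of the search direction and one bound on the accepted step size. Both are expressed through the current optimality gap, and together they give $s_{k+1}\le s_k-cs_k^4$. The proof holds for every design matrix, for every choice of least squares solution, and for the backtracking line search that the algorithm specifies.

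## References

Armijo, L. 1966. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics* 16(1):1–3.

Bertsekas, D. P. 1999. *Nonlinear Programming*, 2nd edition. Athena Scientific.

Boyd, S., and Vandenberghe, L. 2004. *Convex Optimization*. Cambridge University Press.

Dunn, J. C. 1980. Newton's method and the Goldstein step-length rule for constrained minimization problems. *SIAM Journal on Control and Optimization* 18(6):659–674.

Efron, B.; Hastie, T.; Johnstone, I.; and Tibshirani, R. 2004. Least angle regression. *Annals of Statistics* 32(2):407–499.

Frank, M., and Wolfe, P. 1956. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3:95–110.

Hughes, G. C. 1981. *Convergence Rate Analysis for Iterative Minimization Schemes with Quadratic Subproblems*. Ph.D. Dissertation, North Carolina State University. DTIC report ADA106715.

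Hughes, G. C., and Dunn, J. C. 1984. Newton–Goldstein convergence rates for convex constrained minimization problems with singular solutions. *Applied Mathematics and Optimization* 12:203–230.

Karimireddy, S. P.; Stich, S. U.; and Jaggi, M. 2018. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

Lee, C.-p., and Wright, S. J. 2019. Inexact successive quadratic approximation for regularized optimization. *Computational Optimization and Applications* 72:641–674.

Lee, J. D.; Sun, Y.; and Saunders, M. A. 2014. Proximal Newton-type methods for minimizing composite functions. *SIAM Journal on Optimization* 24(3):1420–1443.

Lee, S.-I.; Lee, H.; Abbeel, P.; and Ng, A. Y. 2006. Efficient $L_1$ regularized logistic regression. In *Proceedings of the 21st National Conference on Artificial Intelligence (AAAI)*.

Malitsky, Y., and Ochs, P. 2019. Model function based conditional gradient method with Armijo-like line search. arXiv:1901.08087.

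Nesterov, Y., and Polyak, B. T. 2006. Cubic regularization of Newton method and its global performance. *Mathematical Programming* 108:177–205.

Tibshirani, R. J. 2013. The lasso problem and uniqueness. *Electronic Journal of Statistics* 7:1456–1490.
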